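# Stability of the Aggregate Price Response of Duty-Cycled Thermostatic Loads with Diverse Time Constants

Claude

*Autonomous unpublished manuscript*

**Summary.** A load serving entity posts a positive price trajectory, and each of its thermostatically controlled loads minimizes its own bill subject to comfort constraints. The loads have first-order dynamics and duty cycles in $[0,1]$. Because their costs are linear, an arbitrarily small price error can reverse a load's schedule. We prove that the aggregate power is nevertheless stable when the thermal time constants are diverse. Price error is measured by the total variation of the logarithm of the price ratio. The mean-square change in aggregate power is then bounded by an explicit concentration index of the time constants, times a logarithm. The bound is uniform over price shapes, weather and comfort schedules. For every list of time constants it is sharp up to logarithms, in the worst case over time-varying comfort ranges. It follows that one posted price robustly approximates optimal direct load control of a diverse population. For constant comfort ranges, Lipschitz data and a strongly increasing marginal cost, such a price can be found from aggregate responses alone.

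## 1 Introduction

Air conditioners and other thermostatically controlled loads (TCLs) can shift their consumption in time without loss of comfort. A load serving entity (LSE) can use this flexibility in two ways. It can collect each customer's parameters and dictate a schedule, or it can post a price and let each thermostat minimize its bill. The second way needs no private data, but carries the risk that all loads react together.

Halder, Geng, Fontes, Kumar and Xie [1] studied price-optimal TCL schedules in continuous time. They found threshold policies that are synchronized across the population. This raises the question of whether a common price can control bill-minimizing loads reliably, and which kind of heterogeneity would make it do so. We answer it for the convexified version of their load model. The worst-case sensitivity of aggregate power to price is determined, up to logarithms, by the distribution of the thermal time constants.

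### Related Work

The synchronization theorem with comfort constraints in [1] treats sliding along the upper comfort boundary as an OFF mode. Fontes et al. [2] charge sliding at its actual duty cycle, as we do, and prove synchronization for identical loads. They exclude by assumption the exponential prices at which a load is indifferent between schedules. Price-induced synchronization is also documented in [3].

Existing remedies usually change the customer's objective, through a quadratic penalty [4,5] or individually randomized prices [6]. Mathias et al. [7] obtain equilibrium prices for leaky storage with strongly convex discomfort costs. De Paola et al. [8] characterize when a broadcast price yields an equilibrium for a continuum of deferrable appliances.

The closest result is due to Mehrabi, Karaduman and Wager [9]. For finitely many time slots, they show that pricing is asymptotically as good as direct control, provided that the mean-field cost is differentiable at the optimal price. That dispersed preferences can smooth demand is an old idea in economics [10]. These results give no modulus of continuity that is uniform in the price and in the time resolution, and we know of no earlier one for TCLs.

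### Contributions of This Paper

Theorem 1 gives such a modulus for any finite population, with linear bills and hard comfort constraints. Theorem 2 shows that it cannot be improved beyond logarithms when comfort ranges may vary in time. Theorem 3 deduces that a posted price approximates optimal direct control. Under additional regularity assumptions, Theorem 4 constructs such a price from aggregate data. Its guarantee concerns the actual response to the posted price, rather than an average of responses over iterations.

The threshold structure of a single store is classical; see, for example, [11]. We use it to confine the disagreement between two schedules to thin strips in the plane of time and log-price. The slope of a strip is the load's leakage rate. Strips of similar width are handled by Córdoba's overlap argument from the planar Kakeya problem [12]. Strips of very different widths may overlap heavily, and for these we prove cancellation, using randomly shifted dyadic grids as in [13].

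Sections 2 and 3 give the model and the problem. Section 4 proves stability and sharpness, and Section 5 treats implementation. Section 6 works out an example, and Section 7 concludes.

### Notation

We write $|X|$ and $\mathbf 1_X$ for the Lebesgue measure and the indicator of a set $X$, and $[x]^+=\max(x,0)$. The norm and inner product of $L^2[0,T]$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The total variation of $g$ on an interval $I$ is $\operatorname{Var}_I g$. The letter $C$ denotes positive absolute constants.

## 2 Model

### 2.1 Dynamics and Comfort Range of a Load

For $i=1,\dots,N$ and $t\in[0,T]$, the indoor temperature obeys
$$\dot\theta_i=-\alpha_i\big(\theta_i-\theta_{a,i}(t)\big)-\beta_iP_iu_i(t),\qquad L_i(t)\le\theta_i(t)\le U_i(t),\tag{1}$$
with $\theta_i(0)$ given. Here $\theta_{a,i}$ is the ambient temperature, $\beta_iP_i>0$, and the measurable control $u_i(t)\in[0,1]$ is the duty cycle. The *leakage rate* $\alpha_i$ is the reciprocal of the thermal time constant. Put
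$$y_i(t)=\int_0^te^{\alpha_is}u_i(s)\,ds .$$
Then $\theta_i(t)$ equals the uncontrolled temperature minus $\beta_iP_ie^{-\alpha_it}y_i(t)$. Comfort therefore confines $y_i(t)$ to a closed interval at each time. The set $\mathcal U_i$ of feasible controls is convex and weakly compact in $L^2$.

### 2.2 Response to a Posted Price

A *price* is a bounded measurable function $\pi:[0,T]\to(0,\infty)$. A *response* of load $i$ is any minimizer of $\int_0^T\pi u\,dt$ over $\mathcal U_i$.

Let $w_i>0$ be the share of load $i$ in the total rated electrical power, so that $\sum_iw_i=1$. The normalized aggregate power is $D=\sum_iw_iu_i$. We call $D$ an *aggregate response* if every $u_i$ is a response. Ties may be broken arbitrarily.

### 2.3 Assumptions

- The price is known to the loads at time $0$, as are the ambient temperatures, which are integrable.
- Each $\mathcal U_i$ is nonempty. The functions $L_i\le U_i$ are otherwise arbitrary.
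- All leakage rates lie in an interval $(0,\bar\alpha]$.

We impose neither a minimum switching period nor the total energy budget of [1].

## 3 Problem Formulation

### 3.1 The Load Serving Entity's Objective

Let $p(t,v)$ be the marginal procurement cost at time $t$ and aggregate power $v\in[0,1]$. We assume that $p$ is measurable in $t$, nondecreasing and $b$-Lipschitz in $v$, and bounded between two positive constants. With direct control the LSE would solve
$$\min_{u_i\in\mathcal U_i}\ \mathcal J(D),\qquad \mathcal J(D)=\int_0^T\!\!\int_0^{D(t)}p(t,v)\,dv\,dt .\tag{2}$$
A minimizer $D^*=\sum_iw_iu_i^*$ exists by weak compactness and convexity. Define
$$\pi^*(t)=p(t,D^*(t)).$$
The first-order condition for (2) says that each $u_i^*$ is a response to $\pi^*$.

### 3.2 Difficulty in Posting the Marginal Cost

Other responses to $\pi^*$ may be far from $D^*$. Suppose that all loads have the same rate $\alpha$ and that the price is $e^{\alpha t}$. The bill of load $i$ is then $y_i(T)$. Every feasible schedule ending at the warmest attainable temperature is a response, whether it precools or not. Diversity in comfort ranges, ratings or initial temperatures does not remove this tie.

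This price can be the optimal one. If $D^0$ is any aggregate response to it and $p(t,v)=e^{\alpha t}+\frac12(v-D^0(t))$, then $\pi^*(t)=e^{\alpha t}$. Moreover, the LSE never knows $\pi^*$ exactly, so excluding exact ties would not be enough.

### 3.3 Measures of Price Error and Diversity

Responses are unchanged when a price is multiplied by a positive constant. We therefore compare prices by
$$V(\pi,\tilde\pi)=\operatorname{Var}_{[0,T]}\log(\tilde\pi/\pi).$$
For smooth prices, $V/T$ is the mean absolute difference between their growth rates.

Let $w_*$ be the largest total share of a set of loads with a common leakage rate. For $\delta>0$ define
$$H(\delta)=\sum_{i,j}w_iw_j\min\Big\{1,\frac{\delta}{|\alpha_i-\alpha_j|}\Big\},\qquad \Lambda(\delta)=\log\Big(2+\frac{\bar\alpha}{\delta}+\bar\alpha T\Big),$$
where the minimum is $1$ if $\alpha_i=\alpha_j$.

The index $H$ is small when the rates are spread out. For example, let $w_i=1/N$, and draw the rates independently from a density on $(0,\bar\alpha]$ bounded by $\rho$. Integration gives, for $\delta\le\bar\alpha$,
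$$\mathbb E\,H(\delta)\le \frac1N+2\rho\delta\Big(1+\log\frac{\bar\alpha}{\delta}\Big).\tag{3}$$

## 4 Stability of the Aggregate Response

The following theorem is the main result. Part (i) bounds the effect of ties, and part (ii) bounds the effect of price errors. Neither price needs to be continuous.

**Theorem 1.** *Under the assumptions of Section 2.3, let $D$ and $\tilde D$ be any aggregate responses to prices $\pi$ and $\tilde\pi$.*

*(i) If $\tilde\pi=\pi$, then $|\tilde D(t)-D(t)|\le w_*$ for almost every $t$.*

*(ii) If $\delta>0$ and $V(\pi,\tilde\pi)\le\delta T$, then*
$$\frac1T\int_0^T|\tilde D-D|^2\,dt\ \le\ C\,H(\delta)\,\Lambda(\delta).$$

For the populations in (3), fix $\rho$, $\bar\alpha$ and $T$, and take $\delta\ge\bar\alpha/N$. The expected worst-case root-mean-square change is then $O(\sqrt\delta\,\log(1/\delta))$ as $\delta\to0$.

Throughout this section, put
$$\ell=\log\pi,\qquad g=\log(\tilde\pi/\pi),\qquad q_i(s)=\ell(s)-\alpha_is,\qquad f_i=\tilde u_i-u_i,$$
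where $u_i$ and $\tilde u_i$ are the two responses of load $i$.

### 4.1 Where Two Responses Can Differ

We first consider one load and drop its index.

**Lemma 1.** *Suppose that $g$ has bounded variation. After removal of a null set, $f$ vanishes outside a countable family of disjoint open intervals. Each interval $I$ has the following properties, with $\omega=\operatorname{Var}_Ig$.*

*(a) $\int_Ie^{\alpha s}f\,ds=0$.*

*(b) There is a number $\lambda_I$ such that $|q(s)-\lambda_I|\le\omega$ whenever $s\in I$ and $f(s)\ne0$.*

*(c) There are functions $c_I^1,c_I^2:I\to\mathbb R$, each of variation at most $4\omega$, such that*
$$f(s)=\mathbf 1_{\{q(s)<c_I^2(s)\}}-\mathbf 1_{\{q(s)<c_I^1(s)\}}$$
*whenever $s\in I$ and $q(s)\notin\{c_I^1(s),c_I^2(s)\}$.*

*Proof.* Put $Y=\tilde y-y$ and $\tilde q=q+g$. The two bills are $\int e^q\,dy$ and $\int e^{\tilde q}\,d\tilde y$. Any control with values in $[0,1]$ is feasible if its weighted integral lies between $y$ and $\tilde y$ at every time.

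First, $Y(T)=0$. Suppose that $Y(T)>0$. Then some interval $[t_0,T]$ on which $Y>0$ meets $\{f>0\}$ in positive measure. For small $\varepsilon>0$, the control $\tilde u-\varepsilon[f]^+\mathbf 1_{[t_0,T]}$ is feasible and cheaper than $\tilde u$, a contradiction. The case $Y(T)<0$ is symmetric.

Take the intervals to be the components of $\{Y\ne0\}$. Then (a) holds, and $f=0$ almost everywhere outside them.

Suppose that $Y>0$ on $I$. We claim that, outside a null set, all $s<s'$ in $I$ satisfy
$$\begin{aligned}u(s)<1,\ u(s')>0&\ \Longrightarrow\ q(s)\ge q(s'),\\ \tilde u(s)>0,\ \tilde u(s')<1&\ \Longrightarrow\ \tilde q(s)\le\tilde q(s').\end{aligned}\tag{4}$$
For rational $t$ and $x$, consider
$$E=\{s\in I:s<t,\ u<1,\ q<x\},\qquad E'=\{s\in I:s>t,\ u>0,\ q>x\}.$$
Suppose that both have positive measure. Shrink them, keeping positive measure, so that they lie in a compact subinterval of $I$, with $u$ bounded away from $1$ on $E$ and from $0$ on $E'$. Add
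$$\varepsilon e^{-\alpha s}\big(\mathbf 1_E/|E|-\mathbf 1_{E'}/|E'|\big)$$
to $u$. This raises $y$ by an amount in $[0,\varepsilon]$ on that subinterval and leaves it unchanged elsewhere. For small $\varepsilon$ the new control is feasible and strictly cheaper, a contradiction.

Hence one of $E,E'$ is null. Removing these countably many null sets proves the first implication. The second follows in the same way, by postponing consumption in $\tilde u$.

If $s<s'$ and $f(s)>0>f(s')$, then both implications apply, and
$$0\le q(s)-q(s')\le g(s')-g(s)\le\omega.\tag{5}$$
Points with $f>0$ accumulate at the left end of $I$, and points with $f<0$ accumulate at the right end. Given two points where $f\neq0$, choose $s_0$ before both and $s_1$ after both, with $f(s_0)>0>f(s_1)$. By (5), the values of $q$ at both given points lie within $\omega$ of $q(s_1)$. Thus $q$ oscillates by at most $2\omega$ on $I\cap\{f\ne0\}$, which proves (b).

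Next define the extended-real monotone functions
$$m(t)=\sup\{q(s):s>t,\ u(s)>0\},\qquad \tilde m(t)=\inf\{\tilde q(s):s>t,\ \tilde u(s)<1\},$$
where $s$ ranges over the points of $I$ that have not been removed. Remove also their discontinuity points. By (4), $u=1$ where $q<m$, and $u=0$ where $q>m$. The same holds for $\tilde u$ with $m$ replaced by $\tilde m-g$.

Let $c_I^1$ and $c_I^2$ be $m$ and $\tilde m-g$, truncated to $[\lambda_I-\omega,\lambda_I+\omega]$. When $q(s)$ lies in this range, the formula in (c) follows from the threshold rules. Otherwise both sides vanish, by (b).

Clearly $\operatorname{Var}_Ic_I^1\le2\omega$. The function $c_I^2$ is unchanged if $\tilde m$ is first truncated to
$$[\lambda_I-\omega+\inf\nolimits_Ig,\ \lambda_I+\omega+\sup\nolimits_Ig].$$
This interval has length at most $3\omega$, so $\operatorname{Var}_Ic_I^2\le4\omega$.

If $Y<0$ on $I$, then (4) holds with $(u,q)$ and $(\tilde u,\tilde q)$ interchanged. In place of (5) we get $0\le q(s')-q(s)\le\omega$ whenever $s<s'$ and $f(s)<0<f(s')$. Both controls again have monotone thresholds, and the rest of the proof is the same. ∎

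### 4.2 Proof of Theorem 1

**Part (i).** Here $g=0$. Let $I$ and $J$ be intervals of loads $i$ and $j$, with $\alpha_i\neq\alpha_j$. By Lemma 1(b), the function $q_j-q_i=(\alpha_i-\alpha_j)s$ is constant on $I\cap J\cap\{f_if_j\neq0\}$. That set therefore has at most one point. There are countably many pairs of intervals. So at almost every time, all loads with $f_i\ne0$ share one leakage rate, which proves (i).

**Part (ii).** Put $\eta=\delta/\bar\alpha$. If $\eta\ge1$, then $H=1$ and the bound is trivial. Assume that $\eta<1$, and note that $H\ge\eta$.

*Step 1: Scales.* For an open interval $I$, put $\mu(I)=\operatorname{Var}_Ig+\delta|I|$. This quantity is superadditive over disjoint subintervals. Let $\kappa_I$ be the integer power of two with $\kappa_I/2<\mu(I)\le\kappa_I$. The intervals of any one load satisfy
$$\sum_I\kappa_I\le4\delta T,\qquad |I|\le\kappa_I/\delta.\tag{6}$$

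An interval $J$ of load $j$ meets at most three intervals $I$ of load $i$ with $\kappa_I\ge\kappa_J$. Indeed, at most two of them contain an endpoint of $J$, and two contained in $J$ would force $\mu(J)>\kappa_J$. Thus, for fixed $i$ and $j$,
$$\sum_{I\cap J\ne\emptyset,\ \kappa_I\ge\kappa_J}\kappa_J\le12\,\delta T.\tag{7}$$

*Step 2: Decomposition.* Let $\kappa_0\ge4\delta T$ be a power of two, and choose $\xi$ uniformly in $[0,\kappa_0)^2$. Define
$$\Phi(s)=(\bar\alpha s,\ \ell(s))+\xi .$$
For a power of two $\kappa$, a *$\kappa$-cell* is the preimage under $\Phi$ of a half-open dyadic square of side $\kappa$. The cells form nested countable partitions of $[0,T]$. They need not be intervals, and we ignore those of measure zero. On a $\kappa$-cell, $s$ varies by at most $\kappa/\bar\alpha$, and each $q_i$ varies by at most $2\kappa$.

For an interval $I$ of load $i$, let $I^\circ$ be the union of the $\kappa_I$-cells contained in $I$. Then $|I\setminus I^\circ|\le2\kappa_I/\bar\alpha$. Write
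$$f_i\mathbf 1_I=e_I+a_I+r_I,$$
where

- $e_I=f_i\mathbf 1_{I\setminus I^\circ}$;
- $a_I$ equals the mean of $f_i$ on each $\kappa_I$-cell of $I^\circ$, and vanishes elsewhere;
- $r_I=f_i\mathbf 1_{I^\circ}-a_I$.

All three are supported in $I$, with $|e_I|,|a_I|\le1$ and $|r_I|\le2$. Put $r_i=\sum_Ir_I$, summed over the intervals of load $i$, and $r=\sum_iw_ir_i$. Define $e$ and $a$ in the same way. Then $\tilde D-D=e+a+r$. By (6) and convexity,
$$\|e\|^2\le8\eta T.\tag{8}$$

*Step 3: The remainders.* Fix loads $i,j$ with $\alpha_i\ne\alpha_j$, and intersecting intervals $I,J$ of these loads with $\kappa_I\ge\kappa_J$. Let $v_{IJ}$ be the sum of the variations of $c_I^1,c_I^2,c_J^1,c_J^2$ on $I\cap J$.

The set $I^\circ\cap J^\circ$ is a union of $\kappa_J$-cells $Z$. On each of them, $a_I$ is constant and $\int_Zr_J=0$. Hence $\int_Zr_Ir_J=0$ if either $f_i$ or $f_j$ is almost everywhere constant on $Z$.

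Suppose that neither is constant. By Lemma 1(c), there are $\nu,\nu'\in\{1,2\}$ such that neither $q_i-c_I^\nu$ nor $q_j-c_J^{\nu'}$ has a constant strict sign on $Z$. Each is then bounded on $Z$ by its oscillation there. Subtracting one from the other gives
$$\big|(\alpha_i-\alpha_j)s+c_I^\nu(s)-c_J^{\nu'}(s)\big|\le4\kappa_J+v_{IJ}\qquad(s\in Z).$$
For fixed $(\nu,\nu')$, the points of $I\cap J$ satisfying this inequality form a set of diameter at most $(8\kappa_J+3v_{IJ})/|\alpha_i-\alpha_j|$. There are four choices of $(\nu,\nu')$, so
$$|\langle r_I,r_J\rangle|\le\frac{16\,(8\kappa_J+3v_{IJ})}{|\alpha_i-\alpha_j|}.$$

The sets $I\cap J$ are disjoint intervals, so $\sum_{I,J}v_{IJ}\le16\,\delta T$. Use (7), and its counterpart with $i$ and $j$ interchanged, to obtain $|\langle r_i,r_j\rangle|\le C\delta T/|\alpha_i-\alpha_j|$. Also $|\langle r_i,r_j\rangle|\le4T$ for all $i,j$. Therefore
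$$\|r\|^2\le CTH.\tag{9}$$

*Step 4: The averages at nearby scales.* Let $a^\kappa$ be the part of $a$ that comes from intervals with $\kappa_I=\kappa$. Since $\sum_\kappa|a^\kappa|\le1$, the expansion $\|a\|^2=\sum_{\kappa,\kappa'}\langle a^\kappa,a^{\kappa'}\rangle$ converges absolutely.

By Lemma 1(b), $a_I$ vanishes outside
$$S_I=\{s\in I:|q_i(s)-\lambda_I|\le3\kappa_I\},$$
a set that does not depend on $\xi$. If $\kappa_I=\kappa_J$, then $S_I\cap S_J$ has diameter at most $12\kappa_J/|\alpha_i-\alpha_j|$. By (7) and the trivial bound $T$ for each pair of loads,
$$\sum_\kappa\|a^\kappa\|^2\le144\,TH.$$

Let $R$ be the least power of two with $R\ge\eta^{-1}(\eta^{-1}+\bar\alpha T)$. Each scale is within a factor $R$ of $2\log_2R+1\le C\Lambda$ scales. By the Cauchy–Schwarz inequality, these pairs of scales contribute at most $CTH\Lambda$ to $\|a\|^2$.

*Step 5: The averages at distant scales.* Fix a load $i$ and an interval $J$ of a load $j$. Let $G_{iJ}$ be the sum of $a_I$ over the intervals of load $i$ with $\kappa_I>R\kappa_J$, and suppose that there is such an interval. Then $R\kappa_J<4\delta T\le\kappa_0$, and $|J|\le4T/R$ by (6). The function $G_{iJ}$ is bounded by $1$ and is constant on each $R\kappa_J$-cell.

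On $S_J$, each coordinate of $\Phi$ varies by at most $\bar\alpha|J|+6\kappa_J\le7\kappa_J/\eta$. So $S_J$ lies in a single $R\kappa_J$-cell, except with probability at most $14/(\eta R)$. When it does,
$$|\langle G_{iJ},a_J\rangle|\le\Big|\int a_J\Big|\le\Big|\int_Jf_j\Big|+\frac{2\kappa_J}{\bar\alpha}\le\bar\alpha|J|^2+\frac{2\kappa_J}{\bar\alpha}.$$
The last inequality uses Lemma 1(a), in the form $\int_Jf_j=\int_J(1-e^{\alpha_j(s-\sup J)})f_j\,ds$. In every case $|\langle G_{iJ},a_J\rangle|\le|J|$. Hence
$$\mathbb E\,|\langle G_{iJ},a_J\rangle|\le|J|\Big(\frac{14}{\eta R}+\frac{4\bar\alpha T}{R}\Big)+\frac{2\kappa_J}{\bar\alpha}\le14\eta|J|+\frac{2\kappa_J}{\bar\alpha}.$$
The sum over the intervals $J$ of load $j$ is at most $22\eta T$. Now sum with weights $w_iw_j$, counting both orders of the scales. The distant pairs contribute at most $44\eta T$ to $\mathbb E\|a\|^2$.

Finally, $\|\tilde D-D\|^2\le3(\|e\|^2+\|a\|^2+\|r\|^2)$ for every $\xi$. Take expectations, and use (8), (9), Steps 4 and 5, and $\eta\le H$. ∎

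### 4.3 Sharpness

The next theorem shows that $H$ is the right index for every distribution of leakage rates.

**Theorem 2.** *Fix $T$, $\delta>0$, the shares $w_i$ and the dynamics in (1). There are time-varying comfort ranges, and prices with $V(\pi,\tilde\pi)\le\delta T$, for which all aggregate responses satisfy*
$$\frac1T\int_0^T|\tilde D-D|^2\,dt\ \ge\ \frac{H(\delta)}{C\,\Lambda(\delta)}.$$

*Proof.* Fix $\sigma\ge\delta$ and put $T'=\delta T/(3\sigma)$. Place load $i$ in group $k$ if $(k-1)\sigma\le\alpha_i<k\sigma$. Let $W_1,\dots,W_n$ be the shares of the groups, and put $\Gamma(\sigma)=\sum_kW_k^2$.

Let $M$ be a large even integer. Divide $[0,T')$ into *$k$-blocks* of length $\tau_k=T'M^{-k}$. Require each load in group $k$ to have the temperature produced by $u\equiv\frac12$ at the endpoints of the $k$-blocks, and throughout $[T',T]$. At other times, make its comfort range so wide that it cannot bind. Its constraint on each $k$-block is then
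$$\int e^{\alpha_is}\big(u-\tfrac12\big)\,ds=0.\tag{10}$$
With $\{x\}$ denoting the fractional part, set
$$\ell(s)=-2\sigma s+\sigma\sum_{m=1}^n\tau_m\{s/\tau_m\},\qquad g(s)=3\sigma\min(s,T').$$
Then $V(\pi,\tilde\pi)=\delta T$.

Consider a load of group $k$ on a $k$-block. The terms with $m\le k$ are affine there, and the remaining terms add up to a value in $[0,2\sigma\tau_k/M]$. Apart from this error, $q_i$ is affine with slope $(k-2)\sigma-\alpha_i\le-\sigma$. Likewise, $q_i+g$ has slope $(k+1)\sigma-\alpha_i>\sigma$.

Under the single constraint (10), a response is ON below some level of $q_i$ and OFF above it. So $u_i$ passes from $0$ to $1$ across an interval of length at most $2\tau_k/M$. By (10), this interval lies within $o(\tau_k)$ of the midpoint of the block as $M\to\infty$, uniformly over blocks. In the same way, $\tilde u_i$ passes from $1$ to $0$ near the midpoint.

Thus $\|f_i-\chi_k\|\to0$, where $\chi_k$ is $+1$ on the first half of each $k$-block, $-1$ on the second half, and $0$ after $T'$. The functions $\chi_k$ are orthogonal because $M$ is even. Consequently
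$$\frac1T\|\tilde D-D\|^2\longrightarrow\frac{\delta}{3\sigma}\,\Gamma(\sigma).$$

It remains to choose $\sigma$. Two rates within $\sigma$ of each other lie in equal or adjacent groups, so such ordered pairs have total weight at most $3\Gamma(\sigma)$. Let $K$ be the least nonnegative integer with $2^K\delta\ge\bar\alpha$. Sorting the pairs by dyadic distance gives
$$H(\delta)\le6\sum_{m=0}^K2^{-m}\,\Gamma(2^m\delta).$$
For some $\sigma=2^m\delta$, the limit above is therefore at least $H/(18(K+1))$. Since $K+1\le C\Lambda$, a large $M$ completes the proof. ∎

**Remark 1. Cancellation is essential.** In this construction with $\sigma=\delta$, every load reverses its state during nearly a third of the horizon, however small $\delta$ is. So Theorem 1 cannot be proved by showing that few loads react to a small error.

## 5 Implementable Prices

### 5.1 Replacing Direct Control by a Price

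Theorem 1 turns the first-order condition of Section 3.1 into a guarantee that holds for every response.

**Theorem 3.** *Let $D^*$ and $\pi^*$ be as in Section 3.1.*

*(i) Every aggregate response $D$ to $\pi^*$ satisfies $|D-D^*|\le w_*$ almost everywhere, and*
$$\mathcal J(D)-\mathcal J(D^*)\le \tfrac12\,bTw_*^2 .$$

*(ii) If $\delta>0$ and $V(\pi^*,\pi)\le\delta T$, then every aggregate response $D$ to $\pi$ satisfies*
$$\frac1T\|D-D^*\|^2\le CH(\delta)\Lambda(\delta).$$

*Proof.* Since $D^*$ is an aggregate response to $\pi^*$, both bounds on $D-D^*$ follow from Theorem 1. Also,
$$\mathcal J(D)-\mathcal J(D^*)\le\langle\pi^*,D-D^*\rangle+\tfrac b2\|D-D^*\|^2,$$
and in case (i) the inner product vanishes. ∎

When the leakage rates are distinct, the error in (i) is at most the rating of one appliance.

### 5.2 Finding a Price from Aggregate Responses

To use Theorem 3(ii), the LSE must approximate $\pi^*$ in variation. For this we make an additional assumption.

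**(A)** The bounds $L_i,U_i$ are constant, and the ambient temperatures are Lipschitz. The function $p$ is Lipschitz in both variables. For some $b_0>0$, it satisfies $p(t,v')-p(t,v)\ge b_0(v'-v)$ whenever $v'\ge v$.

Under (A), $D^*$ is unique, and every $D$ with values in $[0,1]$ satisfies
$$\mathcal J(D)-\mathcal J(D^*)\ge\langle\pi^*,D-D^*\rangle+\tfrac{b_0}2\|D-D^*\|^2.\tag{11}$$
Continuity of equilibrium prices is known in related peak-load models [14]. We need the following stronger property.

**Lemma 2.** *Under (A), $\pi^*$ agrees almost everywhere with a Lipschitz function.*

*Proof.* Put $z_i=(U_i-\theta_i)/(\beta_iP_i)$ and $d_i=\alpha_i(\theta_{a,i}-U_i)/(\beta_iP_i)$. Then (1) reads
$$\dot z_i=-\alpha_iz_i+u_i-d_i,\qquad 0\le z_i\le\bar z_i,$$
with $\bar z_i$ constant. Let $B$ be a common Lipschitz constant of the $d_i$.

Divide the horizon into slots of length $h=T/n$. Restrict controls to be constant on slots, impose comfort only at grid times, and replace $p(t,\cdot)$ by $p(kh,\cdot)$ on slot $k$. Dropping the load index, the grid states satisfy
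$$z_k=e^{-\alpha h}z_{k-1}+\alpha^{-1}(1-e^{-\alpha h})(u_k-d_k).$$
Here $d_k$ is the $e^{\alpha s}$-weighted mean of $d$ on slot $k$, so $|d_{k+1}-d_k|\le Bh$. Weighted slot means of a feasible control preserve its grid states, so the discrete problem is feasible.

Take a minimizer, with aggregate $D^h$, and put $p_k=p(kh,D_k^h)$. Each load then minimizes $\sum_kp_ku_k$. There are three cases.

1. Suppose that $p_{k+1}>e^{\bar\alpha h}p_k$, and consider a load with $u_{k+1}>u_k$. Raising $u_k$ by $\varepsilon$ and lowering $u_{k+1}$ by $e^{-\alpha h}\varepsilon$ reduces its bill and changes only $z_k$. Hence $z_k=\bar z$. Since $z_{k-1},z_{k+1}\le\bar z$, we get $u_k-d_k\ge\alpha\bar z\ge u_{k+1}-d_{k+1}$. Thus every load has $u_{k+1}\le u_k+Bh$. Because $p$ is Lipschitz and nondecreasing in $v$, it follows that $0<p_{k+1}-p_k\le O(h)$.

2. Suppose that $p_{k+1}<p_k$. The reverse exchange shows that $u_{k+1}<u_k$ forces $z_k=0$, and then $u_k-d_k\le0\le u_{k+1}-d_{k+1}$. Thus every load has $u_{k+1}\ge u_k-Bh$, and $0<p_k-p_{k+1}\le O(h)$.

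3. Otherwise, $0\le p_{k+1}-p_k\le(e^{\bar\alpha h}-1)p_k=O(h)$.

So $|p_{k+1}-p_k|=O(h)$, uniformly in $k$.

Let $h\to0$ along a subsequence on which all controls converge weakly. The limits are feasible, since comfort violations between grid times are $O(h)$. The weighted slot means of the $u_i^*$ converge in $L^2$, so $\limsup\mathcal J(D^h)\le\mathcal J(D^*)$. By lower semicontinuity and uniqueness, the weak limit of $D^h$ is $D^*$. By (11), the convergence is strong.

The step functions with values $p_k$ therefore converge to $\pi^*$ in $L^2$. Their linear interpolants are uniformly Lipschitz and have the same limit. ∎

We now take the Lipschitz version of $\pi^*$. Let $\mathcal S_n$ be the operator that averages a function on $n$ equal slots and interpolates linearly between the slot midpoints. The result is extended as a constant on the two outer half-slots.

**Algorithm 1.**

1. Let $\bar D_0$ be an aggregate response to any price.
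2. In round $m=0,\dots,k-1$, announce the trial price $\pi_m=p(\cdot,\bar D_m)$ and receive an aggregate response $D_m$. Set
$$\bar D_{m+1}=\bar D_m+\tfrac{2}{m+2}(D_m-\bar D_m).$$
3. Post the price $\hat\pi_k=\mathcal S_n\pi_k$, where $\pi_k=p(\cdot,\bar D_k)$ and $n=\lceil k^{1/4}\rceil$.

Step 2 is the Frank–Wolfe method [15]. Its usual guarantee concerns the average $\bar D_k$, which need not be a response to any price. The next theorem concerns what the loads actually consume.

**Theorem 4.** *Assume (A), and let $\hat D_k$ be any aggregate response to $\hat\pi_k$. Then*
$$\limsup_{k\to\infty}\frac1T\|\hat D_k-D^*\|^2\le C\inf_{\delta>0}H(\delta)\Lambda(\delta).$$
*For the populations in (3), with $\rho,\bar\alpha,T$ fixed, the expectation of the right side is $O(N^{-1}\log^2N)$.*

*Proof.* Put $\varepsilon_m=\mathcal J(\bar D_m)-\mathcal J(D^*)$ and $\gamma_m=2/(m+2)$. Convexity and the optimality of $D_m$ give
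$$\varepsilon_{m+1}\le(1-\gamma_m)\varepsilon_m+\tfrac12bT\gamma_m^2 .$$
By induction, $\varepsilon_k\le2bT/(k+2)$ for $k\ge1$. The inner product in (11) is nonnegative for feasible aggregates, so $\|\pi_k-\pi^*\|=O(k^{-1/2})$.

For any integrable $\phi$,
$$\sup|\mathcal S_n\phi|+\operatorname{Var}_{[0,T]}\mathcal S_n\phi\le\frac{3n}T\int_0^T|\phi|\,dt .$$
Hence $\hat\pi_k-\mathcal S_n\pi^*\to0$ uniformly and in variation.

By Lemma 2, $\mathcal S_n\pi^*\to\pi^*$ uniformly. The derivatives of $\mathcal S_n\pi^*$ are uniformly bounded, and they converge almost everywhere to the derivative of $\pi^*$. So this convergence also holds in variation.

All these prices have a common positive lower bound, and therefore $V(\pi^*,\hat\pi_k)\to0$. Theorem 3(ii) now applies for each fixed $\delta>0$ and all large $k$. For the last claim, take $\delta=\bar\alpha/N$ in (3). ∎

## 6 A Worked Example

This example shows, with fixed comfort ranges, why price error must be measured in variation rather than in the uniform norm.

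Let the ambient temperatures and the bounds $L_i<U_i$ be constant, with $\theta_i(0)=U_i$. Suppose that the duty cycles $d_i$ that hold these temperatures lie in $(0,1)$. Fix $0<\gamma<\min_i\alpha_i$, and compare a ramped tariff with its stepped version:
$$\pi(t)=e^{\gamma t},\qquad\tilde\pi(t)=e^{\gamma h\lfloor t/h\rfloor},\qquad h=T/n.$$

The response to $\pi$ is $u_i\equiv d_i$. For small $h$, the response to $\tilde\pi$ differs from it only near the interior grid times $t_k$. It is ON during $[t_k-x_i,t_k)$ and OFF during $[t_k,t_k+x_i')$, where
$$x_i+x_i'=\frac{\gamma h}{\alpha_i},\qquad(1-d_i)(1-e^{-\alpha_ix_i})=d_i(e^{\alpha_ix_i'}-1).$$
The first equation makes these windows disjoint. The second returns the temperature to $U_i$ at the end of each window.

To verify optimality, let $m$ equal $\tilde q_i=\log\tilde\pi-\alpha_it$ outside the windows and be constant on each window. By the first equation, $m$ can be taken continuous and nonincreasing. Let $Y$ be the weighted integral of any feasible control, minus that of the proposed one. The difference in bills is
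$$\int(e^{\tilde q_i}-e^m)\,dY+e^{m(T)}Y(T)+\int Y\,d(-e^m).$$
The first term is nonnegative, because the proposed control is ON where $\tilde q_i<m$ and OFF where $\tilde q_i>m$. The other two are nonnegative because $Y\ge0$ outside the windows. Equality forces $Y\equiv0$. The same argument with $m=q_i$ and no windows handles $\pi$.

As $h\to0$, the two tariffs converge uniformly to each other, and $x_i/h\to\gamma d_i/\alpha_i$. The ramp produces constant demand. The steps turn *every* load ON together, during a fraction $\gamma\min_i(d_i/\alpha_i)+o(1)$ of the horizon. Neither shorter steps nor diverse leakage rates remove this synchronization.

Since $V(\pi,\tilde\pi)\le2\gamma T$, the example also shows that a mean-square change proportional to $\delta$ occurs with fixed comfort ranges.

## 7 Concluding Remarks

For first-order loads with continuous duty cycles, we have determined the worst-case sensitivity of aggregate power to a positive posted price, up to logarithmic factors. It is governed by how tightly the leakage rates cluster. When they are spread out, one linear tariff can stand in for direct control, with no penalty terms and no individual prices.

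The guarantee is informative only when errors in the growth rate of the price are small compared with the spread of the leakage rates, and the constants have not been optimized. A factor of order $\Lambda^2$ separates Theorems 1 and 2, and Theorem 4 gives no rate in the number of rounds. Loads that optimize under a minimum switching period, and higher-order building models, are not covered.
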